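\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Stability of load-balanced networks]
{A corrected stability criterion for load-balanced networks with autonomous service, and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abramov (2005) asserted that a load-balanced network with autonomous
service, whose inputs obey the strong law of large numbers and two
non-degeneracy conditions, is stable exactly when the value $\varrho$
of a linear program is below 1. Both implications are false as stated.
We replace $\varrho<1$ by a condition given by finitely many linear
programs, and show by a short sample-path argument that it makes the
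queue lengths tight. If dedicated customers can enter at every station,
no weaker condition on the rates does so. For $\varrho\ne1$, and with
instability understood as divergence of the total population, we
recover Abramov's criterion for a class that includes two-station
networks without an absorbing station, networks with
station-independent routing, and open Jackson-type networks.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The goal of the paper}
In a load-balanced network some customers follow fixed routing
probabilities, while others join the shortest queue, on arrival or
after a service. Without feedback, stability is well understood; see
Foss and Chernova \cite{FC} and Bramson \cite{Br}. With feedback,
Kurkova \cite{Ku} settled the Markovian network with two stations.
Abramov \cite{Ab} considered any number of stations, autonomous service,
and inputs known only through their long-run rates. His main result
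\cite[Theorem 5.3]{Ab} says that, under two non-degeneracy conditions,
stability is equivalent to $\varrho<1$, where $\varrho$ is the value of
a linear program.

Our aim is a simple proof of this result, as far as one is possible.
\emph{The theorem cannot be proved at full strength, because it is
false.} We exhibit an unstable network with $\varrho=9/10$ and a stable
one with $\varrho=1$, both satisfying all its hypotheses.

We prove the following instead. There is a number $\gamma$, computed
from the rates and routing probabilities, such that $\gamma>0$ implies
stability for all inputs with these rates. If $\gamma<0$, or if
$\gamma=0$ and dedicated customers can enter at every station, then
some inputs with these rates make the total population diverge. If
$\varrho>1$, all of them do. Finally, $\varrho<1$ implies $\gamma>0$
under an explicit additional assumption. None of these results needs
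the non-degeneracy conditions.

\subsection{Motivation}
The closest earlier work is that of Dai, Hasenbein and Kim \cite{DHK}.
For renewal inputs and conventional servers they characterized positive
Harris recurrence in two cases: two stations, and homogeneous routing.
They also showed that with more stations stability can depend on the
distributions and on tie-breaking. The phenomenon behind our first
counterexample is therefore theirs; we verify it in the setting of
\cite{Ab}.

Theirs is the simplest proof known to us of a criterion of this kind
with feedback and non-exponential inputs. It goes through a Markov
description, fluid limits, an analysis of the fluid model, and the
recurrence theory of Dai \cite{Dai}. Our argument dispenses with all
four steps. \emph{We take the first time at which the total population
reaches a sloping line, and inspect a single interval ending at that
time.} The interval is chosen by the pigeonhole principle so that long
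and short queues stay apart on it. Counting customers then shows that
the line had been reached earlier. This one argument serves for every
network with $\gamma>0$, and its only outside tools are the strong law
and Azuma's inequality. Its conclusion is tightness in the model of
\cite{Ab}; we do not reprove the recurrence results of \cite{DHK}.

Several ideas are borrowed. Starting in the remote past is due to Loynes
\cite{Lo}. Attaching a drift to each set of long queues is classical
\cite{FMM}. The total population is a standard test function, used, as
we recall, in \cite{DHK} too. Gamarnik \cite{Ga} derived pathwise bounds
from fluid stability for adversarial networks. Our converse uses a
truncated form of the usual quadratic drift computation for
shortest-queue routing (e.g.\ \cite{CJS}). We have not found the
criterion $\gamma>0$, or its converse, in the literature.

\subsection{Organization of the paper}
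Section 2 fixes the model and the meaning of stability. Section 3 gives
two elementary estimates. Section 4 proves the corrected criterion and
its converse. Section 5 returns to Abramov's linear program, with the
counterexamples and a valid form of his theorem. Section 6 records the
limits of the results.

\section{Description of the model and definitions of stability}

\subsection{The model}
We use the network of \cite[Section 5]{Ab}, with $m$ stations.

\smallskip
$\bullet$ The inputs are locally finite point processes
$A,A',D^{(1)},\ldots,D^{(m)}$ on the real line, which may depend on one
another. Write $A(s,u]$ for the number of points of $A$ in $(s,u]$.
Almost surely, as $s\to-\infty$,
\begin{equation}\label{lln}
\frac{A(s,0]}{|s|}\to\lambda,\qquad
\frac{A'(s,0]}{|s|}\to\lambda',\qquad
\frac{D^{(j)}(s,0]}{|s|}\to\mu>0 .
\end{equation}

$\bullet$ A point of $A$ has mark $j$ with probability $p_j$, and then
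brings a \emph{dedicated} customer to queue $j$. These points form a
process $A^{(j)}$ of rate $\lambda_j=\lambda p_j$. A point of $A'$
brings an \emph{opportunistic} customer, who joins a shortest queue.

\smallskip
$\bullet$ Service is autonomous: a point of $D^{(i)}$ removes one
customer from queue $i$, and is wasted if that queue is empty. The point
has mark $k\in\{0,1,\ldots,m,sh\}$ with probability $p_{i,k}$. The
removed customer exits if $k=0$, goes to queue $k$ if $1\le k\le m$, and
becomes opportunistic if $k=sh$. At least one $p_{i,0}$ is positive.

\smallskip
$\bullet$ Marks are drawn independently of one another and of the
inputs. Simultaneous points are handled in a fixed order. Ties are
broken by any rule based on the past and on independent randomization.

\subsection{Definitions of stability}
Let $Q_a^{(j)}(t)$ be the right-continuous length of queue $j$ when the
network starts empty at time $a$, and let
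$|Q_a(t)|=\sum_jQ_a^{(j)}(t)$.

\begin{defn}\label{def}
The network is \emph{stable} if the family $\{|Q_a(t)|\}_{a\le t}$ is
tight for each $t$. It is \emph{unstable} if, for each $t$,
$|Q_a(t)|\to\infty$ in probability as $a\to-\infty$.
\end{defn}

Between two fixed times the population changes by at most the number of
input points, so it is enough to consider $t=0$.

\begin{rem}\label{reading}
Stability in our sense implies stability in the sense of
\cite[Definition 2.1]{Ab}, which only forbids a queue to diverge in
probability. Instability there means that one fixed queue diverges,
whereas our instability theorems concern the total and do not name a
queue. The counterexamples of Section 5 are valid under both
definitions.
\end{rem}

\section{Sample-path estimates}

Fix $a\le0$ and an interval $(s,u]$ with $u\le0$ and length $h=u-s$. Let
$S_i$ be the number of customers served at station $i$ in this interval,
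and $S_{i,k}$ the number of them with mark $k$. Nobody is served before
time $a$. With all counts taken over $(s,u]$, define the total error
\[
R_a(s,u)=\sum_j|A^{(j)}-\lambda_jh|+|A'-\lambda'h|
+\sum_j|D^{(j)}-\mu h|+\sum_{i,k}|S_{i,k}-p_{i,k}S_i| .
\]

\begin{prop}\label{noise}
For each $\varepsilon>0$ the random variables
\[
K_a=\sup_{s\le u\le0}\big(R_a(s,u)-\varepsilon|s|\big)\ge0,\qquad a\le0,
\]
form a tight family.
\end{prop}

\begin{proof}
Since $R_a(s,u)\le R_a(s,0)+R_a(u,0)$ and $\varepsilon$ is arbitrary, we
may take $u=0$ and treat each summand of $R_a$ separately. For the first
three kinds of summand the supremum does not depend on $a$, and is
finite by \eqref{lln} and the strong law for the marks of $A$.

For the last kind, condition on the unmarked inputs. Let $M_n$ be the
value of $S_{i,k}-p_{i,k}S_i$ over the last $n$ points of $D^{(i)}$ in
$(-\infty,0]$. Whether a point is wasted is decided before its mark is
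read. So for fixed $n$, in chronological order, $M_n$ is a sum of $n$
martingale differences bounded by 1. For such a sum Azuma's inequality
\cite{Az} states that $\mathbf P\{|M_n|>b\}\le2e^{-b^2/(2n)}$ for $b>0$.
Hence, for $r,\eta>0$ and every $a$,
\[
\mathbf P\Big\{\sup_n\big(|M_n|-\eta n\big)>r\Big\}
\le2e^{-\eta r}\sum_{n\ge1}e^{-\eta^2n/2}.
\]
Take $\eta=\varepsilon/(\mu+1)$, and note that
$\sup_{s\le0}\big(D^{(i)}(s,0]-(\mu+1)|s|\big)$ is finite by
\eqref{lln}.
\end{proof}

For a vector $x\in\mathbb R^m$ of throughputs, put
\begin{gather*}
g_j(x)=x_j-\lambda_j-\sum_ix_ip_{i,j},\qquad
f(x)=\lambda'+\sum_ix_ip_{i,sh},\\
d(x)=\sum_ix_ip_{i,0}-\lambda-\lambda'.
\end{gather*}
Thus $g_j$ is the throughput that station $j$ has left after its
dedicated traffic, $f$ is the opportunistic flow, and $d$ is the net
rate at which the network drains. Since $\sum_kp_{i,k}=1$,
\begin{equation}\label{id}
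\sum_jg_j(x)-f(x)=d(x).
\end{equation}

\begin{prop}\label{balance}
Let $a\le s<u\le0$ and $R_a(s,u)\le\delta h$. Put $x_j=S_j/h$ and
$v_j=\big(Q_a^{(j)}(u)-Q_a^{(j)}(s)\big)/h$, and let $hy_j$ be the number
of opportunistic customers joining queue $j$ during $(s,u]$. Then
$0\le x_j\le\mu+\delta$ and
\[
|v_j+g_j(x)-y_j|\le\delta,\qquad
\Big|\sum_jy_j-f(x)\Big|\le\delta,\qquad
\Big|\sum_jv_j+d(x)\Big|\le\delta .
\]
\end{prop}

\begin{proof}
Counting customers gives $S_j\le D^{(j)}$ and
\begin{gather*}
hv_j=A^{(j)}+\sum_iS_{i,j}+hy_j-S_j,\\
h\sum_jy_j=A'+\sum_iS_{i,sh},\qquad h\sum_jv_j=A+A'-\sum_iS_{i,0}.
\end{gather*}
Replace $A^{(j)},A',D^{(j)},S_{i,k}$ by
$\lambda_jh,\lambda'h,\mu h,p_{i,k}S_i$. In each relation this causes an
error of at most $R_a(s,u)$.
\end{proof}

\section{Stability of load-balanced networks}

Suppose that the queues in a set $B$ are long and the others are short.
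The long queues are served at full rate, and the short ones must absorb
all the opportunistic traffic. Accordingly, for a nonempty proper subset
$B$ of $\{1,\ldots,m\}$, let $X_B$ be the possibly empty polytope of all
$x\in[0,\mu]^m$ such that
\begin{equation}\label{XB}
x_j=\mu\quad(j\in B),\qquad g_j(x)\ge0\quad(j\notin B),\qquad
\sum_{j\notin B}g_j(x)\ge f(x).
\end{equation}
For $B=\{1,\ldots,m\}$ keep only the first condition, so that
$X_B=\{(\mu,\ldots,\mu)\}$. The worst draining rate is
\[
\gamma=\min\Big\{d(x):\ x\in\bigcup_{B\ne\emptyset}X_B\Big\}.
\]
Throughout this section $\nu=\lambda+\lambda'+m\mu+1$.

\begin{thm}\label{main}
If $\gamma>0$, then the network is stable for all inputs satisfying
\eqref{lln}.
\end{thm}

\begin{proof}
There is $\delta\in(0,1)$ such that
\begin{equation}\label{robust}
d(x)>2\delta\quad\text{if $x$ meets each constraint of some $X_B$ to
within $3m\delta$.}
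\end{equation}
Otherwise, letting $\delta\to0$ along a subsequence, we would obtain a
point of some $X_B$ with $d\le0$. Put
\[
\theta=\frac{\delta}{3\nu},\qquad c=\frac{\theta^{m-1}}{3\nu m},\qquad
\varepsilon=\frac{c\delta^2}{2}.
\]
By Proposition \ref{noise} it suffices to prove the pathwise bound
\begin{equation}\label{bound}
|Q_a(0)|\le\frac{2K_a}{c\delta}.
\end{equation}
Suppose that $H=|Q_a(0)|$ violates it. Let $u$ be the first time in
$[a,0]$ at which
\begin{equation}\label{line}
|Q_a(u)|\ge H+\delta|u| .
\end{equation}
It exists because time $0$ qualifies and the paths are right-continuous.

\emph{Choice of the interval.} Let $q>0$ be the largest queue length at
time $u$. The $m$ disjoint open intervals $(\theta^{k+1}q,\theta^kq)$,
$0\le k<m$, together contain at most $m-1$ of the queue lengths. Choose
one that contains none, and put $h=\theta^kq/(3\nu)$. At time $u$ the
queues in a nonempty set $B$ then have length at least $3\nu h$, and all
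others have length at most $\delta h$. Moreover
$h\ge c|Q_a(u)|\ge c(H+\delta|u|)$, so
\[
R_a(u-h,u)\le K_a+\varepsilon|u|+\varepsilon h
\le\frac{c\delta}2\big(H+\delta|u|\big)+\frac{\delta h}2\le\delta h .
\]
In particular $(u-h,u]$ contains at most $\nu h$ input points. Hence
throughout $[u-h,u]$ the queues in $B$ have length at least $2\nu h$,
and the others have length at most $(\nu+\delta)h<2\nu h$. As the
network is empty at time $a$, this also shows that $u-h>a$.

\emph{Counting on the interval.} Apply Proposition \ref{balance} to
$(u-h,u]$. No service point in $B$ is wasted, so $|x_j-\mu|\le\delta$
for $j\in B$. If $B$ is proper, no queue in $B$ is ever shortest, so
$y_j=0$ for $j\in B$. For $j\notin B$ we have $v_j\le\delta$, and
therefore
\[
g_j(x)\ge y_j-2\delta\ge-2\delta,\qquad
\sum_{j\notin B}g_j(x)\ge f(x)-(2m+1)\delta .
\]
Whether or not $B$ is proper, \eqref{robust} now gives $d(x)>2\delta$,
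whence $\sum_jv_j<-\delta$. This means that
\[
|Q_a(u-h)|>|Q_a(u)|+\delta h\ge H+\delta|u-h| .
\]
So \eqref{line} already held at time $u-h$, a contradiction.
\end{proof}

The next theorem shows that the condition is sharp. It is not used in
Section 5.

\begin{thm}\label{sharp}
Suppose that $\gamma<0$, or that $\gamma=0$ and all $p_j$ are positive.
Then there are mutually independent inputs satisfying \eqref{lln} for
which the network is unstable.

In particular, if all $p_j$ are positive, the network is stable for all
inputs with the given rates if and only if $\gamma>0$.
\end{thm}

\begin{proof}
Choose $B$ and $x\in X_B$ with $d(x)=\gamma$. We let station $j$ work
steadily at rate $x_j$, and spend the rest of its capacity in rare
bursts. The \emph{ordinary} points of $A,A',D^{(1)},\ldots,D^{(m)}$ form
independent Poisson processes of rates $\lambda,\lambda',x_1,\ldots,x_m$.
In each window $(-n^2,-n^2+1]$, $n\ge1$, add \emph{extra} points at
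distinct deterministic times: $\lfloor2n(\mu-x_j)\rfloor$ points of each
$D^{(j)}$, and $\lfloor n^{3/4}\rfloor$ points of $A$. Then \eqref{lln}
holds.

Put $T=|a|$ and $N=\sum_{j\notin B}Q_a^{(j)}$. For a function $F$ of the
queue lengths, let $J(F)$ be the sum of its jumps at the ordinary points
of $(a,0]$. Let $U$ count the extra arrivals in $(a,0]$ with mark in
$B$. The population of $B$ is $|Q_a|-N$, and $B$ has no extra service
points. Therefore
\begin{equation}\label{acc}
|Q_a(0)|\ge U+J(|Q_a|)-J(N).
\end{equation}
Write $O_P(T^r)$ for a term that is tight after division by $T^r$, as
$T\to\infty$. Counting ordinary arrivals and ordinary service points
with mark $0$ gives $J(|Q_a|)\ge-\gamma T+O_P(T^{1/2})$.

We claim that $J(N)\le O_P(T^{3/4})$. We may assume that $B$ is proper.
Set
\[
L=T^{1/4},\qquad\psi(k)=\min(k/L,1),\qquad
\Phi=\sum_{j\notin B}\ \sum_{k=1}^{Q_a^{(j)}}\psi(k),
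\]
so that $0\le N-\Phi\le mL$. The jumps of $N-\Phi$ telescope on each of
the $O(T^{1/2})$ gaps between windows, and the windows contain
$O_P(T^{1/2})$ ordinary points. Hence $J(N-\Phi)=O_P(T^{3/4})$.

Let $\psi_j$ be the value of $\psi(Q_a^{(j)})$ just before an ordinary
point. The removal of a customer at $j\notin B$ lowers $\Phi$ by
$\psi_j$; this is also right for a wasted point, since $\psi(0)=0$. A
customer sent to $j\notin B$ raises $\Phi$ by at most $\psi_j+1/L$. An
opportunistic customer raises it by at most
$\min_{j\notin B}\psi_j+1/L$. So the compensator of $J(\Phi)$ grows at
rate at most
\[
-\sum_{j\notin B}g_j(x)\psi_j+f(x)\min_{j\notin B}\psi_j+\frac\nu L
\le\frac\nu L,
\]
by \eqref{XB}. The remaining martingale has bounded jumps at bounded
rate, and so has variance $O(T)$. Thus
$J(\Phi)\le\nu T^{3/4}+O_P(T^{1/2})$, which proves the claim.

Now \eqref{acc} gives $|Q_a(0)|\ge U-\gamma T-O_P(T^{3/4})$. This
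settles the case $\gamma<0$. The variable $U$ is binomial, with success
probability $\sum_{j\in B}p_j$ and a number of trials of order
$T^{7/8}$, which settles the other case.
\end{proof}

\section{The linear programming criterion}

In terms of throughputs, which are $\mu$ times the variables of
\cite{Ab}, the value of Abramov's program is
\begin{equation}\label{lp}
\varrho=\min\Big\{\max_j\frac{x_j}{\mu}:\ x\ge0,\ \
g_j(x)\ge0\text{ for all }j,\ \ d(x)=0\Big\},
\end{equation}
with $\varrho=\infty$ if the program is infeasible. Let $j^*$ maximize
the dedicated rate $\lambda_j+\sum_ix_ip_{i,j}$ at the optimal $x$.
Theorem 5.3 of \cite{Ab} asserts that stability is equivalent to
$\varrho<1$, provided that two net inputs over $(a,t]$ tend to infinity
in absolute value, in probability, as $a\to-\infty$:
\begin{itemize}
\item[(N1)] the external and internal dedicated arrivals to station
$j^*$, minus the points of $D^{(j^*)}$;
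\item[(N2)] all external and internal arrivals, minus all service
points.
\end{itemize}

\begin{exmp}[$\varrho<1$ is not sufficient]\label{ex1}
Take independent Poisson inputs, uniform tie-breaking, and
\[
m=3,\quad\mu=1,\quad\lambda=\lambda'=\tfrac9{10},\quad
p_3=p_{1,3}=p_{2,0}=p_{3,0}=1 .
\]
The constraints in \eqref{lp} are $x\ge0$, $x_3\ge\frac9{10}+x_1$ and
$x_2+x_3=\frac95$. The unique optimum is $(0,\frac9{10},\frac9{10})$, so
$\varrho=\frac9{10}$ and $j^*=3$.

By stationarity we may start at time $0$ and observe at a time
$T\to\infty$. Let $Tx_j$ and $Ty_j$ count the services and the
opportunistic arrivals at station $j$ in $(0,T]$. All error terms below
hold almost surely. Queues 1 and 2 are each dominated by an $M/M/1$
queue fed by the whole of $A'$. So they are $o(T)$, and $x_j=y_j+o(1)$
for $j=1,2$.

By the martingale strong law, the integral over $(0,T]$ of a bounded
predictable process against a compensated Poisson process is $o(T)$.
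Hence queue $j$ is nonempty for a fraction $x_j+o(1)$ of the time. An
arrival can choose queue 2 only when queue 1 is nonempty or queue 2 is
empty. As $\lambda'\le1$, the same law gives
\[
y_2\le x_1+(1-x_2)+o(1),\qquad\text{that is,}\qquad
2y_2\le1+y_1+o(1).
\]
Since $y_1+y_2+y_3\to\frac9{10}$, we get $y_1+y_3\ge\frac4{15}-o(1)$.
Consequently
\[
\frac{Q_0^{(3)}(T)}T\ge\frac9{10}+x_1+y_3-1-o(1)\ge\frac16-o(1),
\]
and queue 3 diverges.

Eventually queue 3 is never shortest, so $y_3\to0$ and
$\frac4{15}-o(1)\le x_1\le\frac9{10}+o(1)$. Divided by $T$, the net
inputs (N1) and (N2) equal $x_1-\frac1{10}+o(1)$ and $x_1-\frac65+o(1)$.
Both stay away from zero, so the hypotheses of \cite{Ab} hold.
\end{exmp}

\begin{exmp}[$\varrho<1$ is not necessary]\label{ex2}
Take one station without feedback, with service points at the integers.
Place an arrival at $k+\frac12$ for each integer $k$ such that $|k|$ is
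not a square, in $A$ for even $k$ and in $A'$ for odd $k$. Then
$\lambda=\lambda'=\frac12$ and $\varrho=\mu=1$. The net inputs (N1) and
(N2) are asymptotic to $-|a|/2$ and $-|a|^{1/2}$, so the hypotheses of
\cite{Ab} hold. Yet the queue never exceeds 1.
\end{exmp}

\begin{rem}
The program \eqref{lp} chooses the best division of the opportunistic
traffic, and the shortest-queue rule need not find it. In Example
\ref{ex1} customers are drawn to the short queue 1, although it feeds
the bottleneck.
\end{rem}

Some restriction on the network is thus unavoidable, and the case
$\varrho=1$ has to be excluded.

\begin{thm}\label{crit}
Let the inputs satisfy \eqref{lln}. If $\varrho>1$, the network is
unstable. If $\varrho<1$, it is stable under either of the following
assumptions.
\begin{itemize}
\item[(I)] Each station $j$ satisfies at least one of the conditions
\begin{itemize}
\item[(a)] $\lambda_j+\mu\sum_ip_{i,j}<\mu$;
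\item[(b)] $p_{j,j}<1$, and the vectors $(p_{i,j})_{i\ne j}$ and
$(p_{i,0})_{i\ne j}$ are linearly dependent.
\end{itemize}
\item[(II)] The network is of open Jackson type: $\lambda'=0$, all
$p_{i,sh}=0$, and the matrix $\Pi=(p_{i,j})_{1\le i,j\le m}$ satisfies
$\Pi^n\to0$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\varrho>1$. By compactness there is $\delta>0$ such that no
$x\in[0,\mu+\delta]^m$ has $|d(x)|\le2\delta$ and $g_j(x)\ge-2\delta$
for all $j$. If $R_a(a,0)$ and $|Q_a(0)|$ were both at most
$\delta|a|$, Proposition \ref{balance} on $(a,0]$ would produce such an
$x$. By Proposition \ref{noise} with $\varepsilon=\delta/2$, we have
$\mathbf P\{R_a(a,0)\le\delta|a|\}\to1$. Hence
$\mathbf P\{|Q_a(0)|>\delta|a|\}\to1$.

Let $\varrho<1$, and let $z$ be optimal in \eqref{lp}. By Theorem
\ref{main} it suffices to show that $\gamma>0$. Suppose instead that
$x\in X_B$ and $d(x)\le0$. Then $w=x-z$ satisfies
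\begin{equation}\label{w}
w_j>0\quad(j\in B),\qquad\sum_iw_ip_{i,0}=d(x)\le0 .
\end{equation}
Some $p_{i,0}$ is positive, so $B$ is proper.

Assume (I). By \eqref{id} and \eqref{XB},
$\sum_{j\in B}g_j(x)\le d(x)\le0$, so $g_j(x)\le0$ for some $j\in B$.
As $x_j=\mu$ and all $x_i\le\mu$, condition (a) fails for this $j$, and
(b) holds. From $g_j(x)\le g_j(z)$ and \eqref{w},
\[
\sum_{i\ne j}w_ip_{i,j}\ge(1-p_{j,j})w_j>0,\qquad
\sum_{i\ne j}w_ip_{i,0}\le-w_jp_{j,0}\le0 .
\]
By the first relation the vector $(p_{i,j})_{i\ne j}$ is nonzero, so
$(p_{i,0})_{i\ne j}$ is a nonnegative multiple of it. By the second,
that multiple is zero, and so is $p_{j,0}$. Thus all exit probabilities
vanish, a contradiction.

Assume (II). Now $f=0$, so \eqref{id} forces $g_j(z)=0$ for all $j$.
Hence $w_j\ge\sum_iw_ip_{i,j}$ for $j\notin B$. Together with
\eqref{w}, this shows that the negative part of the row vector $w$
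satisfies $w^-\le w^-\Pi$. Iterating gives $w^-=0$. It follows that the
nonempty set $\{j:w_j>0\}$ is closed under the transitions of $\Pi$.
Since $\Pi^n\to0$, it contains a station with $p_{i,0}>0$, which
contradicts \eqref{w}.
\end{proof}

\begin{rem}
Condition (b) holds at every station if $m\le2$ and no $p_{j,j}$ equals
1. It also holds at every station if $p_{i,k}$ does not depend on $i$,
and in particular if there is no feedback. These are the counterparts,
in the present model, of the two cases solved in \cite{DHK}.
\end{rem}

\section{Concluding remarks}
The proof of Theorem \ref{main} uses the processes $A^{(j)}$ only
through their laws of large numbers. It therefore also covers separate
dedicated streams, the model $\Gamma_m$ of \cite{Ab}. The bound
\eqref{bound} plays the role of Loynes' formula: it controls the whole
network by one supremum of fluctuations over the past.

When $\gamma\le0$ and $\varrho\le1$, we do not decide the stability of a
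given input. The rates alone cannot always do so: Example \ref{ex2} is
stable and has $\gamma=0$, while Theorem \ref{sharp} gives unstable
inputs with the same rates. All our results concern autonomous service,
and we make no claim about their transfer to networks of conventional
servers.

\end{document}
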